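\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{myprop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bR}{\mathbf R}
\newcommand{\bB}{\mathbf B}
\newcommand{\bA}{\mathbf A}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\bI}{\mathbf I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\OPT}{OPT}

\title{The Exponent of Exact $L_1$-subspace Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact computation of the $K$ maximum-$L_1$-projection principal components of $N$ samples of fixed rank $d$. The algorithm of Markopoulos, Karystinos, and Pados costs $\mathcal O(N^{dK-K+1})$. Let $s=dK-K(K+1)/2$. For every $2\le K\le d$ we give an exact algorithm of expected cost $\mathcal O(N^{s-\delta+\varepsilon})$, where $\delta\ge0$ is explicit and is positive unless $d=K\le3$. The exponent falls from $5$ to $2.8$ for two components in three dimensions, and by more than half when $K=d$. We also prove that, under the Strong Exponential Time Hypothesis, the optimal exponent is $(1-o(1))s$ as $K\to\infty$, uniformly in $d\ge K$.
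\end{abstract}

\section{Introduction}

A few faulty samples can pull the subspace returned by the singular-value decomposition (SVD) far away from the nominal data. A common remedy is to maximize the sum of the absolute values of the projections instead of the sum of their squares \cite{Kwak,Nie}. Markopoulos, Karystinos, and Pados \cite{MKP13} showed that this criterion can be optimized exactly. For $N$ samples of rank $d$, they compute one component with cost $\mathcal O(N^d)$ and $K$ components with cost $\mathcal O(2^{NK})$, reduced to $\mathcal O(N^{dK-K+1})$ in \cite{MKP14}. For one component and $d\ge3$, zonotope enumeration gives the better bound $\mathcal O(N^{d-1})$ \cite{AFLS,FFL}. For several components, $dK-K+1$ is, to our knowledge, still the best published exponent.

In this work, we show that the cost of the problem is governed by
\[
s=dK-\frac{K(K+1)}2,
\]
the dimension of the manifold of orthonormal $K$-frames in $\R^d$. For every $K\ge2$ we present an exact algorithm whose exponent is at most $s+\varepsilon$, and is strictly below $s$ except in two small cases (Proposition~\ref{prop:alg}). We then show that $s$ is asymptotically the right answer. Under the Strong Exponential Time Hypothesis, the exponent $(1-\varepsilon)s$ is unattainable for all $d\ge K$ once $K$ is large in terms of $\varepsilon$ (Proposition~\ref{prop:hard}). The algorithmic result is unconditional. We do not improve the known bound for $K=1$.

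\section{Problem Statement}

Let $\bX=[x_1\ \cdots\ x_N]\in\R^{D\times N}$ have rank $d$ and no zero column, and let $K\le d$. A \emph{frame} is a matrix $\bR=[r_1\ \cdots\ r_K]$ with orthonormal columns. We seek a frame that attains
\begin{equation}
\OPT(\bX)=\max_{\bR^T\bR=\bI_K}\|\bX^T\bR\|_1=\max_{\bR^T\bR=\bI_K}\sum_{i,k}|x_i^Tr_k|.
\label{eq:problem}
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $a_+=\max(a,0)$. We put
\[
s_j=dj-j(j+1)/2,\qquad s=s_K.
\]
The numbers $D,d,K$ are constants. Cost is measured in the usual real-number model, where an algebraic computation of constant size, such as the SVD of a $d\times K$ matrix, takes constant time. The lower bound concerns integer data on a word RAM, and our algorithm applies there too.

The Strong Exponential Time Hypothesis (SETH), in its randomized form, states that for every $\varepsilon>0$ there is a $w$ such that no bounded-error algorithm decides satisfiability of $w$-CNF formulas with $n$ variables in time $\mathcal O(2^{(1-\varepsilon)n})$. By the sparsification lemma \cite{IPZ}, it implies the same statement for formulas with at most $cn$ clauses, where $w$ and $c$ depend only on $\varepsilon$.

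\section{Multiple $L_1$-norm Principal Components}

\subsection{The Binary Form of the Problem and Its Hardness}

The first part of the next proposition is from \cite{MKP13}. The last sentence will let us dispense with general-position assumptions.

\begin{myprop}\label{prop:binary}
$\OPT(\bX)=\max_{\bB\in\{\pm1\}^{N\times K}}\|\bX\bB\|_*$. If $\bB$ is a maximizer and $\mathbf U\mathbf\Sigma\mathbf V^T$ is a thin SVD of $\bX\bB$, then $\mathbf U\mathbf V^T$ solves \eqref{eq:problem}. If $\bR$ solves \eqref{eq:problem}, then $\bX^T\bR$ has no zero entry and $\sgn(\bX^T\bR)$ is a maximizer.
\end{myprop}

\begin{proof}
Maximizing $\tr(\bR^T\bX\bB)$ over $\bB$ gives $\|\bX^T\bR\|_1$. Maximizing it over frames gives $\|\bX\bB\|_*$, attained at $\mathbf U\mathbf V^T$. It remains to exclude zero entries. Let $\bR$ be optimal. If $\tr(\bR^T\bX\bB)=\|\bX^T\bR\|_1$, then $\bR$ maximizes this trace, so the Lagrange condition gives $\bX\bB=\bR\Lambda$ with $\Lambda$ symmetric. If $x_i^Tr_k=0$, both values of $B_{ik}$ qualify. Subtracting, $x_ie_k^T=\bR\Lambda'$ with $\Lambda'$ symmetric. But $\Lambda'=\bR^Tx_ie_k^T$ has rank at most one and trace zero. Hence $\Lambda'=0$ and $x_i=0$, a contradiction.
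\end{proof}

Expressing the samples in an orthonormal basis of their span does not change $\|\bX\bB\|_*$, so from now on $D=d$. Our hardness result, proved in Section~\ref{sec:hard}, is the following.

\begin{myprop}\label{prop:hard}
Assume SETH. For every $\varepsilon>0$ there is a $K_0$ such that, for all fixed $d\ge K\ge K_0$, no algorithm solves \eqref{eq:problem} in time $\mathcal O(N^{(1-\varepsilon)s})$. This holds even for integer data with $\mathcal O(\log N)$ bits per entry.
\end{myprop}

\subsection{Existing Approaches in Literature}

The iterations of \cite{Kwak,Nie}, bit flipping \cite{BF}, and proximal methods \cite{WLS} are fast but need not reach the optimum. The exact method of \cite{MKP14} lists the $\mathcal O(N^{d-1})$ sign vectors available to a single component and tries every $K$-tuple of them. Storing the signed sums in advance would save a factor $N$ and give $\mathcal O(N^{dK-K})$. The orthogonality of the components plays no role in that search.

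On the side of hardness, \cite{MKP13,MKP14} prove NP-hardness when $d$ grows. For $K=1$, problem \eqref{eq:problem} is Euclidean norm maximization over a zonotope. This was recently shown to be W[1]-hard in $d$, with no $N^{o(d)}$ algorithm under the Exponential Time Hypothesis; see \cite{Das} and the concurrent work discussed there. These results do not determine the constant in the exponent or its dependence on $K$.

\subsection{Exact Computation with a Smaller Exponent}

For $1\le j<K$ let $t_j=s_{K-j}+K-j$, and define
\begin{equation}
\delta=\max_{1\le j<K}\ \frac{(s-s_j)(s-s_{K-j})}{s_j(t_j-1)+s-s_{K-j}}.
\label{eq:delta}
\end{equation}
Since $s_j-s_{j-1}=d-j$, we have $\delta>0$ when $2\le K<d$, and also when $K=d\ge4$ (take $j=2$).

\begin{myprop}\label{prop:alg}
Fix $2\le K\le d$ and $\varepsilon>0$. There is a randomized algorithm that always returns an optimal solution of \eqref{eq:problem} and has expected cost $\mathcal O(N^{s-\delta+\varepsilon})$ on every input.
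\end{myprop}

The proof uses three known results.
\begin{itemize}
\item[(F1)] Given $n$ hyperplanes in $\R^{d-1}$ and a constant $G$, one can find in expected time $\mathcal O(n)$ a nonzero polynomial $f$ of degree at most $C_dG$ such that each connected component of $\{f\ne0\}$ meets at most $n/G$ of the hyperplanes. Existence is due to Guth \cite{Guth} and the algorithm to Agarwal, Aronov, Ezra, and Zahl \cite{AAEZ}.
\item[(F2)] If $\mathcal V$ is a fixed real variety of dimension $a$ and $\deg f\le G$, then $\mathcal V\cap\{f\ne0\}$ has at most $C_{\mathcal V}G^a$ connected components \cite{BB}.
\item[(F3)] Any $M$ semialgebraic sets of constant complexity in $\R^t$ can be preprocessed in expected time $\mathcal O(M^{t+\varepsilon})$ so that membership of a point in their union is decided in time $\mathcal O(\log M)$ \cite{AAEZ}.
\end{itemize}

\emph{1) A tree for one component:}
Represent a unit vector with positive last coordinate as $(p,1)/\|(p,1)\|$ with $p\in\R^{d-1}$. Sample $x_i$ then defines the affine function $x_i^T(p,1)$. Fix a large constant $G$. We build a tree in which each node $v$ holds a list of \emph{unresolved} samples and the signed sum $z_v$ of the other samples. At the root, only the samples whose affine function is constant are resolved, each with the sign of that constant.

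At a node $v$, apply (F1) to the zero hyperplanes of the unresolved samples to obtain a polynomial $f_v$; take $f_v=1$ if there are none. Create one child for each component of $\{f_v\neq0\}$, and call that component the \emph{cell} of the child. A sample whose hyperplane misses the cell has constant sign on it and is resolved with that sign. Cells have constant complexity, so the work at $v$ is linear in the length of its list, plus a constant.

We stop at depth $h=\lfloor\log_GN\rfloor+1$, where all lists are empty. Thus each leaf holds $\bX b$ for some sign vector $b$. Depth $i$ has at most $(CG^{d-1})^i$ nodes, with lists of length at most $N/G^i$, and $C$ does not depend on $G$. By taking $G$ large we make $C^h$ an arbitrarily small power of $N$. We suppress such factors in the rest of the proof. The tree then costs $N^{d-1}$.

\emph{2) Refinement of tuples:}
In our coordinates, the $j$-frames form the variety
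\[
\mathcal V_j=\{(p_1,\dots,p_j):\ p_a^Tp_b=-1\text{ for all }a\ne b\}.
\]
It is diffeomorphic to an open subset of the manifold of $j$-frames and so has dimension $s_j$. To \emph{refine} a tuple of nodes $(v_1,\dots,v_j)$ is to list the tuples of their children whose product of cells meets $\mathcal V_j$. This takes constant time. Each component of $\mathcal V_j\cap\{\prod_af_{v_a}(p_a)\ne0\}$ lies in a single product of cells. By (F2), a refinement therefore produces at most $CG^{s_j}$ tuples.

Refining the $K$-tuple of roots $h$ times would already give the exponent $s$. To go below $s$, we split the tuples before they reach the leaves. Take $j$ attaining \eqref{eq:delta} and put
\[
\alpha=\frac{s-s_j}{s_j(t_j-1)+s-s_{K-j}}.
\]
Here $0\le\alpha\le1$, because $s-s_j\le s_{K-j}\le t_j-1$. The algorithm is given in Fig.~\ref{fig:algo}.

\begin{figure}[t]
\hrule\medskip
\noindent\textbf{Input:} $\bX\in\R^{d\times N}$ and $K$.
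\begin{enumerate}
\item Build the tree. Starting from the $K$-tuple of roots, refine all tuples for $h-\lfloor\alpha h\rfloor$ rounds. Split each resulting tuple into its \emph{front} (the first $K-j$ nodes) and its \emph{back} (the last $j$ nodes).
\item For each tuple, refine the front down to the leaves. Each tuple of leaves gives a $d\times(K-j)$ matrix $\bA$ of signed sums. Record the \emph{query} $(\bA,\beta)$, where $\beta$ is the back.
\item For each distinct back $\beta$, refine $\beta$ down to the leaves. This gives a set $\mathcal A_\beta$ of $d\times j$ matrices.
\item Maximize $\|[\bA\ \bA']\|_*$ over all queries $(\bA,\beta)$ and all $\bA'\in\mathcal A_\beta$.
\item Read $\bB$ from the paths to the $K$ winning leaves, and compute the thin SVD $\bX\bB=\mathbf U\mathbf\Sigma\mathbf V^T$.
\end{enumerate}
\noindent\textbf{Output:} $\mathbf U\mathbf V^T$.
\medskip\hrule
\caption{Exact computation of $K$ $L_1$ principal components.}
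\label{fig:algo}
\end{figure}

\emph{3) Correctness:}
By Proposition~\ref{prop:binary}, all frames near an optimal frame have the same sign matrix. After changing the signs of some columns, there is thus a maximizer $\bB_{\rm opt}$ that is the sign matrix of every point in a nonempty open subset of $\mathcal V_K$. Each projection $(p_1,\dots,p_K)\mapsto p_k$ is an open map on $\mathcal V_K$, so each of the finitely many sets $\{f_v(p_k)=0\}$ is nowhere dense. Choose a point of the open subset outside all of them. Each of its entries $p_k$ follows a path from the root to a leaf, and that leaf holds column $k$ of $\bX\bB_{\rm opt}$. The point itself shows that the tuples along these paths are retained in Steps 1--3. Hence $\bX\bB_{\rm opt}$ is a candidate in Step 4. Every candidate has the form $\bX\bB$, so the output is optimal.

\emph{4) Cost:}
There are at most $N^{(1-\alpha)s+\alpha s_{K-j}}=N^{s-\delta}$ queries. Every back also arises by refining the $j$-tuple of roots, so there are at most $N^{(1-\alpha)s_j}$ distinct backs. Moreover, $|\mathcal A_\beta|\le N^{\alpha s_j}$.

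The value $\|[\bA\ \bA']\|_*$ does not change if $\bA$ is multiplied on the right by an orthogonal matrix. We may therefore make $\bA$ lower trapezoidal, which leaves $t_j$ entries. For a threshold $\tau$, each $\bA'$ defines the semialgebraic set $\{\bA:\|[\bA\ \bA']\|_*>\tau\}$ in $\R^{t_j}$. Building (F3) for all the sets $\mathcal A_\beta$ costs
\[
N^{(1-\alpha)s_j+\alpha s_jt_j}=N^{s-\delta}.
\]
At this cost we find all queries that have a partner of value greater than $\tau$.

Step 4 is now a standard random elimination. Discard the queries with $\mathcal A_\beta=\emptyset$. Pick a remaining query uniformly at random, compute its best value $\tau$ by scanning $\mathcal A_\beta$, and keep only the queries that can exceed $\tau$. Repeat until none remains; the last query picked is optimal. Each round at least halves the number of queries in expectation, so the expected number of rounds is $\mathcal O(\log N)$. Since $s-\delta\ge s_j\ge d-1$, the cost of the tree is also covered. This proves Proposition~\ref{prop:alg}.\hfill$\Box$

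The polynomials in (F1) and (F3) are computed from random subsets of constant size \cite{AAEZ}. Every algebraic step above therefore involves only constantly many signed sums of samples. For integer data, the same bound holds on a word RAM, up to a factor polynomial in the bit length of the entries.

\section{Optimality of the Exponent}
\label{sec:hard}

In this section, we prove Proposition~\ref{prop:hard}. The aim is to store nearly $\log_2N$ Boolean variables in nearly every one of the $s$ degrees of freedom of a frame. We first turn satisfiability into one polynomial equation in a few large integers. We then show that a constant number of components can evaluate the polynomial, and that the remaining components can supply its arguments. Finally, we make a single data matrix assign these different roles to different components. Throughout, $n$ is large, and implied constants may depend on any parameter that is fixed independently of $n$.

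\subsection{From Satisfiability to One Polynomial Equation}

The next proposition is a many-party version of a construction of Saha, Xu, and Ye \cite{SXY}. The idea of packing bits into the split primes of a number field, and then rounding an embedding, is theirs. The second level of packing, by Chinese remainders, follows Chen \cite{Chen}. For us it is essential that the polynomial does not depend on the number of blocks.

\begin{myprop}\label{prop:arith}
Fix $w\ge3$, $c\ge1$, and $\gamma>0$. There is a homogeneous integer polynomial $Q$ of odd degree $q$ in $T$ variables with the following property for every constant $S$. Given a $w$-CNF formula with $n$ variables and at most $cn$ clauses, and a partition of its variables into $S$ blocks, one can list a family of \emph{tests} in time $\mathcal O(2^{\gamma n})$. A test consists of a positive integer $\nu\le2^{\mathcal O(n)}$ and, for each block $\beta$, a polynomial-time computable map $z_\beta$ from the assignments of $\beta$ to vectors in $\Z^T$ of norm at most $2^{\mathcal O(n)}$. The sum $z=\sum_\beta z_\beta$ always satisfies $Q(z)\le0$. The formula is satisfiable if and only if some test and some assignment give $Q(z)=0$ and $\|z\|^2=\nu$.
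\end{myprop}

\begin{proof}
We use a known consequence of the Golod--Shafarevich theorem (see \cite{TV,Remarks}). There are a prime $p_0$ and a constant $\Delta_0$ such that, for every power of two $\ell$, some totally real number field of degree $\ell$ has discriminant at most $\Delta_0^\ell$ and has $p_0$ completely split.

Let $L\ge2$ and $f(z)=\sum_{i=1}^L\prod_{j=1}^wz_{ij}$. Call an $L\times w$ array $a$ of vectors $a_{ij}\in\{0,1\}^\ell$ \emph{good} if, for each $i$, the coordinatewise product of $a_{i1},\dots,a_{iw}$ is zero. We claim that there is a map $E:\{0,1\}^\ell\to\Z$ with $|E|\le L^{C\ell}$ such that the integer $f(E(a))$ determines whether $a$ is good. Here $E$ is applied entrywise, and the constants $C,C_1,C_2,C_3$ depend only on $w$.

Let $\mathfrak o$ be the ring of integers of the field, viewed as a lattice in $\R^\ell$ through the embeddings $\sigma$. Let $M$ be the least power of $p_0$ exceeding $L$, so that $\mathfrak o/M\mathfrak o\cong(\Z/M\Z)^\ell$ as rings. The dual lattice is the inverse different. Its nonzero elements have absolute field norm at least $\Delta_0^{-\ell}$, and hence length at least $\sqrt\ell/\Delta_0$. The covering radius of a lattice times the minimum length of its dual is at most $\ell$ \cite{Ban}. So every $v\in\{0,1\}^\ell$ has a representative $\hat v\in\mathfrak o$ with $\sum_\sigma\sigma(\hat v)^2\le\ell M^2\Delta_0^2$.

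Since $M>L$, an array $a$ is good exactly when $f(\hat a)\in M\mathfrak o$. If $a$ is good and $a'$ is not, then $\theta=f(\hat a)-f(\hat a')$ is a nonzero algebraic integer, so $\prod_\sigma|\sigma(\theta)|\ge1$. Let $m_\sigma^2$ be one plus the sum of the squares of the images under $\sigma$ of the $2Lw$ entries of $\hat a$ and $\hat a'$. Then $|\sigma(\theta)|\le2Lm_\sigma^w$. The inequality of arithmetic and geometric means gives $\prod_\sigma m_\sigma^2\le(1+2LwM^2\Delta_0^2)^\ell$. Consequently $|\sigma_1(\theta)|\ge L^{-C_1\ell}$ for a fixed embedding $\sigma_1$. Put $E(v)=\lfloor L^{C_2\ell}\sigma_1(\hat v)\rfloor$. For large $C_2$ and every array $a$, the number $L^{-wC_2\ell}f(E(a))$ is within $L^{-C_1\ell}/3$ of $\sigma_1(f(\hat a))$. This proves the claim.

Take $\ell$ between $\frac14\log_2n$ and $\frac12\log_2n$, with $L$ constant. Exhaustive search finds such a map $E$, and the set $\mathcal E$ of values $f(E(a))$ on good arrays, in time $2^{\mathcal O(\sqrt n\log n)}$. The field itself need not be constructed.

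Repeat literals so that every clause has exactly $w$ of them. The \emph{type} of a clause is the $w$-tuple of blocks of its literals. After duplicating some clauses, divide the clauses into at most $cn/(\ell L)+S^w$ batches, each consisting of $L$ groups of $\ell$ clauses, all of one type. Within a batch, let $a_{ij}$ indicate which clauses of group $i$ have a false $j$th literal. This vector is determined by one block, namely the $j$th block of the type. The batch is satisfied exactly when its array is good.

Give the batches distinct primes in $(L^{C_3\ell},2L^{C_3\ell}]$, where $L^{C_3\ell}$ exceeds both $n^2$ and $2\max|f(E(a))|$. Their product satisfies
\[
\Pi\le 2^{2C_3cn(\log_2L)/L}\,n^{\mathcal O(1)}.
\]
Define $(z_\beta)_{ij}\in[0,\Pi)$ by its residues. Modulo the prime of a batch, it is $E(a_{ij})$ if $\beta$ is the $j$th block of the type, and zero otherwise. Then $f(z)\equiv f(E(a))$ modulo that prime. Call an integer \emph{accepting} if, modulo each of the primes, it is congruent to an element of $\mathcal E$. An assignment satisfies the formula exactly when $f(z)$ is accepting.

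Add two coordinates $z_0,z_*$ and put
\[
Q(z)=-z_0\bigl(f(z)-z_*z_0^{w-1}\bigr)^2,\qquad q=2w+1,\quad T=Lw+2.
\]
A test is specified by an accepting $\tau\in[0,L(S\Pi)^w]$ and a candidate value $\nu=\mathcal O(\Pi^{2w})$ of $\|z\|^2$. The first block contributes $(1,\tau)$ to the new coordinates, and the other blocks contribute zero. There are $\mathcal O(\Pi^{3w})$ pairs $(\tau,\nu)$ to examine. This meets the time bound if $L$ is large in terms of $w,c,\gamma$ alone.
\end{proof}

\subsection{Evaluation of a Polynomial by a Nuclear Norm}

\begin{myprop}\label{prop:gadget}
Let $Q$ be a homogeneous integer polynomial of odd degree $q$ in $T$ variables. There are $m$, matrices $\bY\in\R^{m\times m}$ and $\bU\in\R^{m\times T}$, a number $\kappa>0$, a polynomial $\psi$, and vectors $b_\zeta\in\R^m$ defined for all small $\zeta>0$, with the following properties. The vector $\rho(t)=\bU t+b_\zeta$ satisfies $\|\rho(t)\|^2=(1+\|t\|^2)/2$ for all $t$, and, uniformly over $\|t\|=1$,
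\begin{equation}
\bigl\|(\bI-\rho(t)\rho(t)^T)\bY\bigr\|_*=\psi(\zeta)+\kappa\zeta^qQ(t)+\mathcal O(\zeta^{q+1}).
\label{eq:gadget}
\end{equation}
The matrices, $\kappa$, and the coefficients of $\psi$ are algebraic. The vector $b_\zeta$ is obtained from $\zeta$ and algebraic constants by arithmetic and square roots.
\end{myprop}

\begin{proof}
We first find rationals $0<\lambda_1<\dots<\lambda_J$ and vectors $\beta_j\in\R^T$ such that $\Psi(x)=\sum_j\beta_j/(\lambda_j^2+x^2)$ satisfies, for all unit $t$,
\begin{equation}
\frac1\pi\int_0^\infty\bigl(t^T\Psi(x)\bigr)^i\,dx=
\begin{cases}\kappa_i,&1\le i<q,\\ q\kappa\,Q(t),&i=q,\end{cases}
\label{eq:moments}
\end{equation}
with constants $\kappa_i$ and $\kappa>0$. The argument is of the kind used to prove the existence of averaging sets \cite{SZ}.

Let $\mu(p)$ be the vector of all monomials of degrees $1,\dots,q$ in $p\in\R^T$, and let $\mathcal C$ be the convex cone generated by these vectors. The mean of $\mu$ over the unit ball is interior to $\mathcal C$. Otherwise, a separating functional would give a nonzero nonnegative polynomial with nonpositive mean. The mean of $(t^Tp)^i$ over the ball is the same for all unit $t$, and it is zero for $i=q$. A small change in the coordinates of degree $q$ therefore gives an interior point $\mu^*$ of $\mathcal C$ such that $\int\mu(\Psi)=\mu^*$ implies \eqref{eq:moments}.

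Choose a simplex $\Sigma\subset\mathcal C$ with $\mu^*$ in its interior. Expanding its vertices in generators of $\mathcal C$, we get finitely many points $p_i$ and affine functions $w_i\ge0$ on $\Sigma$ with $\sum_iw_i(y)\mu(p_i)=y$. Let $\Psi_y$ take the values $p_i$ on consecutive intervals of lengths $w_i(y)$, and vanish afterwards. Then $\int\mu(\Psi_y)=y$. The map $y\mapsto\Psi_y$ is continuous into $L^1\cap L^q$, and $\Psi\mapsto\int\mu(\Psi)$ is uniformly continuous on bounded subsets of that space.

The functions $1/(\lambda^2+x^2)$, with $\lambda>0$ rational, span a dense subspace of $(L^1\cap L^q)(0,\infty)$. Indeed, the span contains all products of distinct such functions, so its closure contains $(1+x^2)^{-j}$ for every $j\ge1$. By Weierstrass's theorem in the variable $1/(1+x^2)$, the closure then contains every continuous function of compact support. Using a partition of unity on $\Sigma$, approximate $y\mapsto\Psi_y$ uniformly by a continuous family $\widetilde\Psi_y$ of the required rational form, with a fixed finite set of $\lambda_j$. If the approximation is close enough, the map
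\[
y\mapsto\mu^*+y-\int\mu(\widetilde\Psi_y)
\]
sends $\Sigma$ into itself. A Brouwer fixed point gives \eqref{eq:moments}. Integrals of products of the functions $1/(\lambda_j^2+x^2)$ are rational multiples of $\pi$. Thus \eqref{eq:moments} and $\kappa>0$ form a solvable semialgebraic system over $\mathbb Q$ in $\beta_j,\kappa_i,\kappa$, and we may take an algebraic solution.

Next choose rationals with $0<c_0<\lambda_1<c_1<\dots<\lambda_J<c_J$, and put $g(x)=\prod_{j=1}^J(\lambda_j^2+x^2)\big/\prod_{j=0}^J(c_j^2+x^2)$. Partial fractions give
\[
g(x)\bigl(1+\zeta t^T\Psi(x)\bigr)=\sum_{j=0}^J\frac{\alpha_j+\zeta\gamma_j^Tt}{c_j^2+x^2}.
\]
Interlacing gives $\alpha_j>0$, and letting $x\to\infty$ gives $\sum\alpha_j=1$ and $\sum\gamma_j=0$. Let $m=(J+1)(T+1)$, let $\bY$ be block diagonal with blocks $c_j\bI_{T+1}$, and let $a_j=\sqrt{\alpha_j/2}$. Define the $j$th block of $\rho(t)$ to be
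\[
\Bigl(a_jt+\frac{\zeta\gamma_j}{2a_j},\ \sqrt{a_j^2-\zeta^2\|\gamma_j\|^2/(4a_j^2)}\Bigr).
\]
Its squared norm is $\alpha_j(1+\|t\|^2)/2+\zeta\gamma_j^Tt$. Summing over $j$ gives the formula for $\|\rho(t)\|^2$.

Let $\|t\|=1$, and let $\sigma_1,\dots,\sigma_m$ be the singular values in \eqref{eq:gadget}. Their squares are the eigenvalues of $\bY^2-\bY\rho\rho^T\bY$. By the determinant formula for a rank-one update,
\[
\frac{\prod_i(\sigma_i^2+x^2)}{\det(\bY^2+x^2\bI)}=x^2\rho^T(\bY^2+x^2\bI)^{-1}\rho=x^2g(x)\bigl(1+\zeta t^T\Psi(x)\bigr).
\]
As in Coulson's formula for graph energy, take logarithms and use $\int_0^\infty\log\frac{a^2+x^2}{b^2+x^2}\,dx=\pi(a-b)$ for $a,b\ge0$. This yields
\[
\sum_i\sigma_i=\tr\bY+\sum_j\lambda_j-\sum_jc_j+\frac1\pi\int_0^\infty\log\bigl(1+\zeta t^T\Psi(x)\bigr)\,dx.
\]
Since $\Psi$ is bounded and integrable, we may expand the logarithm. Now \eqref{eq:moments} gives \eqref{eq:gadget}.
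\end{proof}

\subsection{Storage of an Assignment in One Component}

A \emph{hinge sum} is an affine function of $\xi$ plus a sum of \emph{hinges} $(a^T\xi+c)_+$. As in the zonotope reductions of \cite{Das}, we use such a function to single out a finite set of points, with a quadratic loss away from it. Here the number of hinges must be only slightly larger than the range of one coordinate.

Fix $h\ge1$, a finite set $I$, and weights $\chi_i\in\{1,2\}$ for $i\in I$. Let $p$ be a large integer. Each coordinate $i$ carries $h$ blocks, and $i(\beta)$ denotes the coordinate of block $\beta$. The blocks have distinct primes $p_\beta\le p$ and tables $o_\beta:\Z/p_\beta\Z\to\R^{m+1}$ with $\|o_\beta\|\le\theta:=p^{-h-3}$. Put
\[
o(a)=\sum_\beta o_\beta(a_{i(\beta)}),\qquad
\mathcal G=\bigl\{(a,o(a)):a\in\{0,\dots,p^h\}^I\bigr\}.
\]

\begin{myprop}\label{prop:hinge}
There is an explicit hinge sum $g$ on $\R^I\times\R^{m+1}$, with $\mathcal O(p^{h+1})$ hinges and coefficients bounded by $p^{\mathcal O(1)}$, such that
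\[
\Delta(x,y)=\sum_{i\in I}\chi_ix_i^2+\|y\|^2-g(x,y)
\]
vanishes on $\mathcal G$ and is everywhere at least $\min\{p^{-3},\dist((x,y),\mathcal G)^2\}$.
\end{myprop}

\begin{proof}
Let the constant $S\geq1$ bound the number of blocks. For each pair of blocks $\beta,\beta'$ on different coordinates, take the two linear forms $L(x)=p_{\beta'}x_{i(\beta)}\pm p_\beta x_{i(\beta')}$, each with weight $\mu_L=1/(2S^2p^2)$. Their weighted squares add up to a diagonal quadratic form with coefficients at most $1/2$. Include also the coordinate forms $L(x)=x_i$, with weights $\mu_L\ge1/2$ chosen so that
\[
\sum_L\mu_LL(x)^2=\sum_i\chi_ix_i^2.
\]
At an integer point $a$, the value of $p_{\beta'}a_{i(\beta)}+p_\beta a_{i(\beta')}$ determines both $a_{i(\beta)}\bmod p_\beta$ and $a_{i(\beta')}\bmod p_{\beta'}$. Expanding the square, we can therefore write
\[
o(a)=\sum_Lo_L(L(a)),\qquad\|o(a)\|^2=\sum_LH_L(L(a)).
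\]
The tables $o_L=\mathcal O(\theta)$ and $H_L=\mathcal O(\theta^2)$ are defined on $\Z$, and $o_L=0$ unless $L$ is a coordinate form.

Let $J_L$ be the set of integers in $[0,p^h]$ for a coordinate form, and in $[-2p^{h+1},2p^{h+1}]$ otherwise. Define
\begin{gather*}
\phi_{L,j}(x,y)=\mu_L\bigl(2jL(x)-j^2\bigr)+2o_L(j)^Ty-H_L(j),\\
g=\sum_L\Bigl[\phi_{L,\min J_L}+\sum_{j,\,j+1\in J_L}(\phi_{L,j+1}-\phi_{L,j})_+\Bigr].
\end{gather*}
Suppose $\|y\|\le1$. The second differences of $\phi_{L,j}$ in $j$ are $-2\mu_L+\mathcal O(\theta)<0$, so each bracket equals $\max_{j\in J_L}\phi_{L,j}$. Hence $\Delta(x,y)$ is the minimum, over all choices $j_L\in J_L$, of
\[
\sum_L\mu_L(L(x)-j_L)^2+\|y-o(a)\|^2+\Bigl(\sum_LH_L(j_L)-\|o(a)\|^2\Bigr),
\]
where $a$ is the vector of choices made for the coordinate forms.

If $j_L=L(a)$ for all $L$, this expression is $\sum_i\chi_i(x_i-a_i)^2+\|y-o(a)\|^2$. Otherwise $|L(a)-j_L|\ge1$ for some $L$, so either $|L(x)-j_L|\ge1/2$ or some $|x_i-a_i|\ge1/(4p)$. The first sum is then $\Omega(p^{-2})$, while the last term is $\mathcal O(\theta^2)$. This proves the assertions for $\|y\|\le1$.

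Finally, the Lipschitz constant of $g$ in $y$ is $\mathcal O(\theta p^h)\le1/2$. For $\|y\|>1$ we thus have $\Delta(x,y)\ge\Delta(x,0)+\|y\|^2-\|y\|/2\ge1/2$.
\end{proof}

\subsection{Different Objectives from a Single Data Matrix}

In \eqref{eq:problem}, all components see the same samples. We now show that, at the price of $\mathcal O(m)$ components, they can be given different objectives. Put
\[
P=K-2m-3\ge1,\qquad d'=d-m-1.
\]
Number the coordinates of $\R^{d'}$ from $0$, and let $W$ be the orthogonal complement of $e_0,\dots,e_P$. Its dimension is $d-K+m+1$. Call a tuple $(\xi_0,\dots,\xi_P,l_0,\dots,l_m)$ of vectors in $\R^{d'}$ \emph{admissible} if the $l_j$ are orthonormal vectors in $W$ and
\[
\sum_{k=0}^P\xi_k=0,\qquad \xi_{k,i}=-\xi_{i,k}\quad(0\le i,k\le P),
\]
where $\xi_{k,i}=e_i^T\xi_k$. Given hinge sums $g_k$, a number $\lambda>0$, and vectors $b,y_1,\dots,y_m$, let $\Phi^*$ be the maximum over admissible tuples of
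\begin{equation}
\Phi(\xi,l)=\sum_{k=0}^P\bigl(g_k(\xi_k)-\|\xi_k\|^2\bigr)+2\lambda\bigl|(b-\xi_0)^Tl_0\bigr|+\sum_{j=1}^m|y_j^Tl_j|.
\label{eq:Phi}
\end{equation}

\begin{myprop}\label{prop:sim}
Suppose that the $g_k$ have $N'$ hinges in total. Let $V\ge2$ bound $N'$ and the norms of all coefficients in \eqref{eq:Phi}. From approximations of these coefficients to $\mathcal O(\log V)$ bits, one can compute in time $(N'+1)\log^{\mathcal O(1)}V$ an integer matrix $\bX$ and numbers $c_1>0$ and $c_2$ such that
\[
|c_1\OPT(\bX)-c_2-\Phi^*|\le1/V.
\]
The matrix has $d$ rows, rank $d$, $N'+\mathcal O(1)$ columns, and entries bounded by $V^{\mathcal O(1)}$.
\end{myprop}

\begin{proof}
\emph{1) From admissible tuples to constrained frames.}
Let $u=e_0+\dots+e_P$. A \emph{constrained frame} is an orthonormal system $r_0,\dots,r_P,l_0,\dots,l_m$ in $\R^{d'}$ with $\sum_kr_k=u$. Constant terms can be absorbed in $c_2$, so let the affine part of $g_k$ be $2f_k^T\xi$. Take $\eta=V^{-C}$ with $C$ large; in this step, the exponents in $V^{\mathcal O(1)}$ do not depend on $C$. Define
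\[
F(r)=\sum_{k=0}^P\Bigl[\bigl(2(e_k+\eta f_k)^Tr-1\bigr)_+
+\eta\sum_{(a,c)}\bigl(a^T(r-e_k)+\eta c-4V(1-e_k^Tr)\bigr)_+\Bigr],
\]
where the inner sum is over the hinges of $g_k$. Put $\hat y_0=2\lambda\eta(e_0+\eta b)$ and $\hat y_j=\eta^2y_j$ for $j\ge1$. On constrained frames consider
\[
\Phi_\eta=\sum_{k=0}^PF(r_k)+\sum_{j=0}^m|\hat y_j^Tl_j|.
\]

This function is within $\eta V^{\mathcal O(1)}$ of $\sum_{i,k}(2e_i^Tr_k-1)_+$. We have $(2x-1)_+\le x^2$, with equality only at $0$ and $1$. The last sum is therefore at most $P+1$, with equality exactly when the $r_k$ are a permutation of $e_0,\dots,e_P$. By compactness, a maximizer of $\Phi_\eta$ satisfies $\|r_k-e_k\|\le1/10$ for all $k$, after relabeling.

In that region, only the $k$th bracket contributes to $F(r_k)$, and its first term is positive. Write $r_k=e_k+\eta\xi_k$. Using $e_k^Tr_k=1-\eta^2\|\xi_k\|^2/2$ and $r_0^Tl_0=0$, we obtain
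\[
\Phi_\eta=c_3+\eta^2\bigl(\Phi(\xi,l)-\mathrm{err}\bigr),\qquad
0\le\mathrm{err}\le2\eta V^2\|\xi\|^2,
\]
where $c_3=P+1+2\eta\sum_kf_k^Te_k$ and $\Phi$ is given by formula \eqref{eq:Phi}. Now $\Phi\le V^{\mathcal O(1)}(1+\|\xi\|)-\|\xi\|^2$, and $\xi=0$ is feasible in both problems. So the maximizers of both have $\|\xi\|\le V^{\mathcal O(1)}$. In that range, $\Phi$ has Lipschitz constant $V^{\mathcal O(1)}$.

A constrained frame in this range satisfies
\[
\textstyle\sum_k\xi_k=0,\qquad\xi_{k,i}+\xi_{i,k}=-\eta\xi_i^T\xi_k,\qquad e_k^Tl_j=-\eta\xi_k^Tl_j,
\]
so $(\xi,l)$ is within $\eta V^{\mathcal O(1)}$ of an admissible tuple. Conversely, for an admissible tuple there is a skew-symmetric matrix $\Omega$ of norm $\mathcal O(\|\xi\|)$ with $\Omega e_k=\xi_k$ for $0\le k\le P$. It satisfies $\Omega u=0$. Applying $\exp(\eta\Omega)$ to the $e_k$ and $l_j$ gives a constrained frame whose coordinates $(\xi,l)$ are within $\eta V^{\mathcal O(1)}$ of the given ones. Hence, for large $C$,
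\begin{equation}
\bigl|\eta^{-2}(\max\Phi_\eta-c_3)-\Phi^*\bigr|\le1/(3V).
\label{eq:tangent}
\end{equation}

\emph{2) From constrained frames to arbitrary frames.}
On constrained frames $u^Tr_k=1$, so each term of $F$ can be written as $(2x^Tr)_+=|x^Tr|+x^Tr$ for some vector $x$. The linear parts sum over $k$ to the constant $x^Tu$. Append $m+1$ coordinates with unit vectors $e'_0,\dots,e'_m$. Represent a constrained frame by the $K$-frame in $\R^d$ with columns
\[
r_0,\dots,r_P,\qquad(e'_j\pm l_j)/\sqrt2\quad(0\le j\le m).
\]
Let $\mathcal M$ consist of these frames and their signed column permutations. Let $A\le V^{\mathcal O(1)}$ exceed all $\|x\|$ and $\|\hat y_j\|$, and take three families of samples:
\begin{itemize}
\item[(i)] $x+A\sum_je'_j$, for each term of $F$;
\item[(ii)] $\hat y_j/\sqrt2+A\bigl(u+\sum_{i\ne j}e'_i\bigr)$, for $0\le j\le m$;
\item[(iii)] $Mv$, for each of the $2^{m+1}$ vectors $v=u+\sqrt2\sum_j\pm e'_j$.
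\end{itemize}
On a represented frame, a sample of family (i) contributes $\sum_k|x^Tr_k|$ plus a constant. A sample of family (ii) contributes $|\hat y_j^Tl_j|$ plus a constant; here we use $u^Tl_i=0$ and $\sum_k r_k=u$. Together these two families contribute $\Phi_\eta$ plus a known constant.

Each $v$ in (iii) has $\|v\|^2=K$. For any frame $\bR$ we thus have $\|\bR^Tv\|_1\le K$. Equality holds exactly when all entries of $\bR^Tv$ are $\pm1$, and then $v$ lies in the range of $\bR$. Equality holds for all $v$ on $\mathcal M$. Conversely, suppose that it holds for all $v$. For each column $r$, the square of $u^Tr+\sqrt2\sum_j\pm(e'_j)^Tr$ is $1$ for every choice of signs. So exactly one summand is nonzero, and it is $\pm1$. Since $u$ and the $e'_j$ lie in the range of $\bR$, their norms show that $P+1$ columns belong to $u$ and two columns belong to each $e'_j$. After sign changes, these groups of columns sum to $u$ and to $\sqrt2e'_j$, respectively. Hence $\bR\in\mathcal M$.

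The function $\sum_v(K-\|\bR^Tv\|_1)$ is therefore nonnegative, continuous, and semialgebraic on the compact set of frames, and its zero set is $\mathcal M$. It depends only on $d,K,m$. By the \L ojasiewicz inequality \cite[Sec.~2.6]{BCR}, it is at least $c_4\dist(\bR,\mathcal M)^{c_5}$ for positive constants $c_4,c_5$. The contribution of (i) and (ii) has Lipschitz constant $V^{\mathcal O(1)}$. If $M$ is a sufficiently large power of $V$, leaving $\mathcal M$ thus gains at most $\eta^2/(3V)$.

Finally, multiply all samples by a large power of $V$, round to integers, and append the $d$ unit vectors. After scaling back, this and the rounding of the known constants change the optimum by at most $\eta^2/(3V)$. Together with \eqref{eq:tangent}, this proves the proposition.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

We may assume $\varepsilon<1/2$. By SETH, there are $w$ and $c$ such that $w$-CNF formulas with $cn$ clauses cannot be decided in time $\mathcal O(2^{(1-\varepsilon/2)n})$. Put $\gamma=\varepsilon/4$ and $h=\lceil4/\varepsilon\rceil$. Take $Q$ from Proposition~\ref{prop:arith} and apply Proposition~\ref{prop:gadget} to it. The resulting $m$ depends only on $\varepsilon$. Let $d\ge K\ge 2m+5$.

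\emph{1) Construction:}
Call the coordinates $0,\dots,P$ of $\R^{d'}$ \emph{top}, the next $d-K$ \emph{middle}, and the last $m+1$ \emph{output}. We place the space $\R^m$ of Proposition~\ref{prop:gadget} in the first $m$ output coordinates. For $1\le k\le P$, the vector $\xi_k$ \emph{owns} the coordinates $I_k=\{k+1,\dots,P+d-K\}$. Let $\chi_i=2$ for top coordinates and $\chi_i=1$ for middle coordinates. The total number of owned coordinates is
\[
s'=P(P-1)/2+P(d-K).
\]
On admissible tuples, skew-symmetry gives
\begin{equation}
\sum_{k=0}^P\|\xi_k\|^2=\|\xi_0\|^2+\|\xi_0^{\rm top}\|^2+\sum_{k=1}^P\Bigl(\sum_{i\in I_k}\chi_i\xi_{k,i}^2+\|\xi_k^{\rm out}\|^2\Bigr).
\label{eq:split}
\end{equation}

Divide the $n$ variables evenly into $S=hs'$ blocks, and assign $h$ blocks to each owned coordinate. Let $p=2^{\lceil n/S\rceil+1}$. Give the blocks distinct primes $p_\beta\in(p/2,p]$, and map the residues modulo $p_\beta$ onto the assignments of block $\beta$ by their binary digits. Each choice of integers in $[0,p^h]$ for the owned coordinates then encodes an assignment. By the Chinese remainder theorem, every assignment is encoded.

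We use three small parameters $\lambda,\zeta,\omega$, chosen in this order. Each has the form $2^{-Cn}$, with $C$ sufficiently large given the earlier choices. We create one instance of \eqref{eq:Phi} for each test $(\nu,z_\beta)$ and each integer vector $b^0$ that is supported on the top and middle coordinates and has entries bounded by $Kp^h$. Put $b=b^0+\lambda b_\zeta$, and let $y_j=\omega Y_j$, where $Y_j$ is the $j$th column of $\bY$. For $k\ge1$, obtain $g_k,\Delta_k,\mathcal G_k$ from Proposition~\ref{prop:hinge}, applied to the owned and output coordinates of $\xi_k$ with the tables
\[
o_\beta=\lambda\,\bU z_\beta/\sqrt\nu.
\]
The choice of $\lambda$ ensures $\|o_\beta\|\le p^{-h-3}$. Let
\[
g_0(\xi)=2(b+b^{\rm top})^T\xi-\|b\|^2-\|b^{\rm top}\|^2-\lambda^2.
\]
Write $v=b-\xi_0=b+\sum_{k\ge1}\xi_k$, and choose the sign of $l_0$ so that $v^Tl_0\ge0$. By \eqref{eq:split},
\begin{equation}
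\Phi=-\sum_{k=1}^P\Delta_k-\|v^{\rm top}\|^2-\|v-\lambda l_0\|^2+\omega\sum_{j=1}^m|Y_j^Tl_j|.
\label{eq:final}
\end{equation}
For given $l_0$, the last sum is at most $\|(\bI-l_0l_0^T)\bY\|_*$. This bound is attained if $l_0$ lies in the output space, because that space has dimension $m+1$.

\emph{2) Satisfiable formulas:}
Take a test and an assignment with $Q(z)=0$ and $\|z\|^2=\nu$, and put $t=z/\sqrt\nu$. For $k\ge1$, let the owned and output coordinates of $\xi_k$ form a point of $\mathcal G_k$, chosen so that these points encode the assignment. Fill in coordinates $1,\dots,k$ by skew-symmetry. Set $\xi_{k,0}=-\sum_{i=1}^P\xi_{k,i}$ and $\xi_0=-\sum_{k\ge1}\xi_k$. Then $\xi_{0,k}=-\xi_{k,0}$ and $\xi_{0,0}=0$, as admissibility requires. Consider the instance in which $b^0$ is the top and middle part of $\xi_0$. There $v=\lambda\rho(t)$. With $l_0=\rho(t)$, all the negative terms in \eqref{eq:final} vanish, and \eqref{eq:gadget} gives
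\begin{equation}
\Phi^*\ge\omega\bigl(\psi(\zeta)-\mathcal O(\zeta^{q+1})\bigr).
\label{eq:yes}
\end{equation}

\emph{3) Unsatisfiable formulas:}
Take any instance and any admissible tuple with $\Phi\ge\omega(\psi(\zeta)-1)$. Each negative term in \eqref{eq:final} is $\mathcal O(\omega)$. By Proposition~\ref{prop:hinge}, for each $k\ge1$ the owned and output part of $\xi_k$ is within $\mathcal O(\sqrt\omega)$ of a point of $\mathcal G_k$. These points encode an assignment, which gives a vector $z$. With $t=z/\sqrt\nu$, we have $v^{\rm out}=\lambda\rho(t)+\mathcal O(\sqrt\omega)$.

The top part of $v$ is $\mathcal O(\sqrt\omega)$. Each middle coordinate of $v$ is within $\mathcal O(\sqrt\omega)$ of an integer, and that integer is zero because $\|v\|\le\lambda+\mathcal O(\sqrt\omega)$. Therefore
\[
l_0=\rho(t)+\mathcal O(\sqrt\omega/\lambda).
\]
As $l_0$ is a unit vector, $\|z\|^2/\nu=1+\mathcal O(\sqrt\omega/\lambda)$. Both $\|z\|^2$ and $\nu$ are integers, so the choice of $\omega$ forces $\|z\|^2=\nu$. Proposition~\ref{prop:arith} now gives $Q(z)\le-1$, that is, $Q(t)\le-\nu^{-q/2}$. By \eqref{eq:gadget},
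\begin{equation}
\Phi^*\le\omega\bigl(\psi(\zeta)-\kappa\zeta^q\nu^{-q/2}+\mathcal O(\zeta^{q+1})+\mathcal O(\sqrt\omega/\lambda)\bigr).
\label{eq:no}
\end{equation}

\emph{4) Cost:}
Put $\Gamma=\kappa\zeta^q\nu^{-q/2}$. We choose $\zeta$ and then $\omega$ so that the error terms inside the parentheses of \eqref{eq:yes} and \eqref{eq:no} total at most $\Gamma/4$ in each case. The two cases then lie on opposite sides of the computable threshold $\omega(\psi(\zeta)-\Gamma/2)$, at distance at least $\omega\Gamma/4\ge2^{-\mathcal O(n)}$.

Apply Proposition~\ref{prop:sim} with $V=2^{\mathcal O(n)}$. Each comparison with the threshold becomes an instance of \eqref{eq:problem} with $p^h\le N=\mathcal O(p^{h+1})$ samples, whose entries have $\mathcal O(n)=\mathcal O(\log N)$ bits. There are $\mathcal O(2^{\gamma n}p^{hd})$ instances, and $p^h=\mathcal O(2^{n/s'})$. Suppose that each can be solved in time $\mathcal O(N^{(1-\varepsilon)s})$; a randomized algorithm is repeated $\mathcal O(n)$ times per instance. The formula is then decided in time $2^{en}n^{\mathcal O(1)}$, where
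\[
e=\frac\varepsilon4+\frac d{s'}+(1-\varepsilon)\Bigl(1+\frac1h\Bigr)\frac s{s'}.
\]
Since $s=K(K-1)/2+K(d-K)$, we have
\[
\frac s{s'}\le\frac{K(K-1)}{P(P-1)},\qquad\frac ds\le\frac2{K-1}.
\]
These bounds do not involve $d$, and they tend to $1$ and $0$ as $K\to\infty$. Also $\varepsilon/4+(1-\varepsilon)(1+\varepsilon/4)<1-\varepsilon/2$. Hence there is a $K_0$, depending only on $\varepsilon$, such that $e<1-\varepsilon/2$ for all $d\ge K\ge K_0$. This contradicts the choice of $w$ and $c$.\hfill$\Box$

\section{Numerical Comparison of Exponents}

Table~\ref{tab:exp} evaluates \eqref{eq:delta} for several problem sizes. The case $(d,K)=(10,2)$ has the dimensions of the direction-of-arrival example in \cite{MKP13}. For two components, the new exponent is $2d-3-(d-2)^2/(d^2-d-1)$. The comparison is asymptotic in $N$. The constants hidden in (F1) and (F3) are large, and we have not implemented the algorithm.

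\begin{table}[h]
\centering
\caption{Exponent of $N$ in the cost of exact computation (last row rounded up, $\varepsilon$ omitted)}
\label{tab:exp}
\begin{tabular}{l|ccccccc}
$(d,K)$&$(3,2)$&$(3,3)$&$(4,2)$&$(4,4)$&$(10,2)$&$(10,5)$&$(10,10)$\\\hline
Algorithm of \cite{MKP14}&5&7&7&13&19&46&91\\
The same, with stored sums&4&6&6&12&18&45&90\\
Proposition~\ref{prop:alg}&2.80&3&4.64&5.97&16.29&34.56&44.93
\end{tabular}
\end{table}

\section{Conclusions}

For every $K\ge2$, we lowered the exponent of exact $L_1$-subspace computation from $dK-K+1$ to $dK-K(K+1)/2-\delta+\varepsilon$. Under SETH, the new exponent is optimal up to a factor $1-o(1)$ as $K$ grows, whatever the ratio of $K$ to $d$. In particular, the optimal exponent for a full basis of $L_1$ components is then $(1/2-o(1))d^2$. The exact exponent for a given small $K\ge2$ remains open.

\end{document}
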